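# Accelerated proximal SCOPE: The optimal convergence rate for a good data partition

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhao, Zhang, Li and Li measure a data partition by a number $\xi$. They prove that their distributed method pSCOPE converges linearly when $q=2\xi/\mu<1$, where $\mu$ is the strong convexity constant. We determine the optimal dependence of the communication cost on $q$, on both sides of this threshold. Under the same assumptions, we give an accelerated method that converges for every $q$. With condition number $\kappa$, its number of rounds per digit of accuracy passes through four regimes as $q$ grows: $1/(1-q)$, $\kappa^{1/3}$, $\sqrt{\kappa(q-1)}$ and $\sqrt\kappa$. We prove a matching lower bound in each regime for zero-respecting methods with unlimited local computation. For Lasso, we remove the threshold altogether: $O(1+q^{1/4})$ rounds per digit suffice for every $\kappa$, and the exponent $1/4$ is optimal for quadratic losses.

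## 1 Introduction

We study regularized empirical risk minimization,
$$\min_{w\in\mathbb R^d}P(w)=F(w)+R(w),\qquad F(w)=\frac1n\sum_{i=1}^nf_i(w),$$
when the $n$ instances are divided among $p$ workers. Sparse learning corresponds to $R(w)=\lambda\|w\|_1$. Our question is how many communication rounds a partition of a given quality requires.

Zhao et al. [1] introduced $(\epsilon,\xi)$-good partitions, which we recall in Section 4. Their main result, Theorem 2, concerns an outer iteration of pSCOPE with learning rate $\eta$ and $M$ local steps. As long as the squared distance to the optimum is at least $\epsilon$, such an iteration multiplies it in expectation by at most
$$(1-\mu\eta+2L^2\eta^2)^M+\frac{2L^2\eta+2\xi}{\mu-2L^2\eta}.\tag{1}$$
This factor exceeds $q=2\xi/\mu$. It therefore deteriorates as $q\to1$ and gives nothing for $q\ge1$. Distributed FISTA [2] always has an $O(\sqrt\kappa\log\frac1\epsilon)$ bound, but gains nothing from the partition.

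One line of related work assumes that each local loss differs from $F$ by a $\delta$-smooth function. It includes DANE [3], the lower bound of order $\sqrt{\delta/\mu}$ in [4], methods that attain this order [5, 6], and a recent analysis of SCAFFOLD [7]. Cen et al. [8] impose the condition only relative to the optimum. Their distributed SVRG needs $\delta<\mu/4$, and they add regularization otherwise, at the cost of a slower rate. These conditions imply $q\le(\delta/\mu)^2$, but a bound on $q$ does not bound $\delta/\mu$.

Another line uses different information. DSVRG [9] gives the workers extra samples from the whole data set. SPAG [10] needs one local loss to be a good preconditioner for $F$. To our knowledge, the best previous bound in terms of $q$ and $\kappa$ is the better of (1) and FISTA.

Our contributions are as follows.

- We propose accelerated pSCOPE. Under the assumptions of [1], it converges linearly for every $q$, and it improves on (1) when $q<1$.
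- We prove that its round complexity is optimal among zero-respecting methods. In particular, for general smooth losses, no such method has a $\kappa$-independent linear rate once $q\ge1$.
- For Lasso, we give a second method whose rate is independent of $\kappa$ for every $q$.

The table gives the order of the factor that multiplies the logarithm of the accuracy.

| Setting | pSCOPE or FISTA | This paper (upper and lower bound) |
|---|---|---|
| $1/4\le q\le1-\kappa^{-1/3}$ | $1/(1-q)$ | $1/(1-q)$ |
| $1-\kappa^{-1/3}\le q<1$ | $\min\{1/(1-q),\sqrt\kappa\}$ | $\kappa^{1/3}$ |
| $1\le q\le1+\kappa^{-1/3}$ | $\sqrt\kappa$ | $\kappa^{1/3}$ |
| $1+\kappa^{-1/3}\le q\le2$ | $\sqrt\kappa$ | $\sqrt{\kappa(q-1)}$ |
| $q\ge2$ | $\sqrt\kappa$ | $\sqrt\kappa$ |
| quadratic losses with $L_1$, $q\ge1$ | $\sqrt\kappa$ | $\min\{q^{1/4},\sqrt\kappa\}$ |

## 2 Preliminary

Worker $k$ holds $n/p$ instances with average loss $F_k$, so $F=\frac1p\sum_kF_k$. As in [1], each $f_i$ has an $L$-Lipschitz gradient and may be nonconvex, each $F_k$ is $\mu$-strongly convex, and $R:\mathbb R^d\to\mathbb R$ is convex. We write $\kappa=L/\mu$, $w^*=\arg\min P$ and $x_+=\max\{x,0\}$.

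Bold letters denote tuples $\mathbf y=(y_1,\dots,y_p)$ of vectors. We use the mean $\bar y=\frac1p\sum_ky_k$, the inner product $\langle\mathbf y,\mathbf y'\rangle=\frac1p\sum_ky_k^Ty_k'$ and the induced norm. Let $\mathcal Z=\{\mathbf y:\bar y=0\}$. Subtracting the mean is the orthogonal projection onto $\mathcal Z$. The gradient corrections of pSCOPE are
$$G_k(a)=\nabla F(a)-\nabla F_k(a).$$
They form a tuple $\mathbf G(a)\in\mathcal Z$, and we put $\mathbf y^*=\mathbf G(w^*)$.

## 3 Accelerated Proximal SCOPE

Given a correction $y_k$, the local problem of worker $k$ has the solution
$$\hat u_k=\arg\min_w\{F_k(w)+R(w)+y_k^Tw\}.\tag{2}$$
pSCOPE always uses $y_k=G_k(w_t)$. Algorithm 1 mixes this correction with two auxiliary sequences. Here $\mathbb E_t$ denotes expectation given the history before iteration $t$.

**Algorithm 1** (Accelerated pSCOPE). The inputs are $w_0$, weights $\theta,\alpha,\beta$, and a local accuracy $\zeta\ge0$.

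*Task of master:* average the vectors received and broadcast the averages.

*Task of worker $k$,* for $t=0,1,\dots$:

1. Send $\nabla F_k(w_t)$, receive $\nabla F(w_t)$, and form $G_k(w_t)$. If $t=0$, set $x_{k,0}=z_{k,0}=G_k(w_0)$.
2. Set $y_k=(1-\theta-\alpha)x_{k,t}+\alpha G_k(w_t)+\theta z_{k,t}$.
3. Solve (2) from $w_t$ to get $u_k$ with $\mathbb E_t\|u_k-\hat u_k\|^2\le\zeta^2\|w_t-\hat u_k\|^2$.
4. Send $u_k$ and $g_k=\nabla F_k(u_k)-\mu u_k$, and receive $w_{t+1}=\bar u$ and $\bar g$. Set $e_k=u_k-\bar u$ and $v_k=\bar g-g_k$.
5. Set $x_{k,t+1}=y_k+\mu e_k$ and $z_{k,t+1}=(1-\beta)(z_{k,t}+\frac\mu\theta e_k)+\beta v_k$.

An iteration takes two rounds, with $O(d)$ numbers per worker. The tuples $\mathbf x_t,\mathbf y,\mathbf z_t$ remain in $\mathcal Z$. Taking $\alpha=1$ and $\theta=0$, omitting step 5, and running one proximal SVRG epoch in step 3 recovers pSCOPE.

Acceleration of a distributed dual problem appears in [11]. The three-point combination is in the style of Katyusha [12], and $v_k$ resembles a SCAFFOLD control variate [13]. Our dual problem need not be strongly convex, because $R$ is nonsmooth. Lemma 2 below replaces that property.

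## 4 Effect of Data Partition

All proofs are in the appendix.

### 4.1 Good Partition

For $\mathbf y\in\mathcal Z$, define
$$\Gamma(\mathbf y)=P(w^*)-\frac1p\sum_k\min_w\{F_k(w)+R(w)+y_k^Tw\}.$$
We also write $P_k(w;a)=F_k(w)+R(w)+G_k(a)^Tw$.

**Definition 1** ([1]). The *local-global gap* of $\pi=[F_1,\dots,F_p]$ is
$$l_\pi(a)=\Gamma(\mathbf G(a))=\frac1p\sum_k\max_w\{P_k(w^*;a)-P_k(w;a)\}.$$
The partition is *$(\epsilon,\xi)$-good* if $l_\pi(a)\le\xi\|a-w^*\|^2$ whenever $\|a-w^*\|^2\ge\epsilon$.

Throughout, $q=2\xi/\mu$.

### 4.2 What the Gap Controls

Let $\hat w,\hat{\mathbf e},\hat{\mathbf v}$ be the values of $\bar u,\mathbf e,\mathbf v$ in step 4 when $\mathbf u=\hat{\mathbf u}$. The first lemma is standard duality; compare [1, Lemma 1].

**Lemma 1.** On $\mathcal Z$, the function $\Gamma$ is convex and nonnegative, with $\Gamma(\mathbf y^*)=0$ and $\nabla\Gamma(\mathbf y)=-\hat{\mathbf e}$. Moreover, $\sqrt\Gamma$ is $(2\mu)^{-1/2}$-Lipschitz, and
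$$\Gamma(\mathbf y+\mu\hat{\mathbf e})\le\Gamma(\mathbf y)-\tfrac\mu2\|\hat{\mathbf e}\|^2.$$

In particular, $l_\pi(a)\le\|\mathbf G(a)-\mathbf y^*\|^2/(2\mu)$. This gives the relation $q\le(\delta/\mu)^2$ mentioned in the introduction.

**Lemma 2.** For every $\mathbf y\in\mathcal Z$,
$$\Gamma(\mathbf y)\ge\frac\mu2\|\hat w-w^*\|^2+\frac\mu2\|\hat{\mathbf e}\|^2+\frac1{2L}\|\hat{\mathbf v}-\mathbf y^*\|^2.$$

The first term alone yields the contraction factor $q$. In Algorithm 1, the second term pays for a momentum step, and the third lets the momentum sequence contract.

## 5 Convergence of Accelerated Proximal SCOPE

Define the potential
$$\Phi_t=(1-\theta-\alpha)\Gamma(\mathbf x_t)+\alpha\xi\|w_t-w^*\|^2+\frac{\theta^2}{2\mu}\|\mathbf z_t-\mathbf y^*\|^2.$$

**Theorem 1.** Let $\pi$ be $(\epsilon,\xi)$-good, with $\epsilon\ge0$ and $\xi>0$. Let $\theta,\alpha,\beta\in(0,1]$ satisfy
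$$\theta+\alpha\le1,\qquad\beta\kappa\theta^2\le\alpha q,\qquad\varrho:=\max\{1-\theta-\alpha(1-q),\,1-\beta\}\le1.$$
If $\|w_t-w^*\|^2\ge\epsilon$, then
$$\mathbb E_t\Phi_{t+1}\le\Big(\sqrt\varrho+\frac{5\kappa\zeta}{\sqrt{\alpha q}}\Big)^2\Phi_t.$$

For $q\le1$, choose $\alpha=1-\theta$, $\beta=1$ and $\kappa\theta^2=(1-\theta)q$. Then $\varrho=(1-\theta)q$, which is below the limiting value $q$ of (1).

To cover all partitions, assume $q\ge1/4$, which can be arranged by increasing $\xi$. Put
$$N=\begin{cases}\min\{1/(1-q),\ \kappa^{1/3}\},&q<1,\\[2pt] \max\{\kappa^{1/3},\ \sqrt{\kappa\min\{q-1,1\}}\},&q\ge1.\end{cases}$$

**Corollary 1.** Let $\omega=\min\{1,\kappa/N^3\}$, and take
$$\alpha=\frac\omega{8q},\qquad\theta=\frac14\sqrt{\frac{\omega N}\kappa},\qquad\beta=\frac1N,\qquad\zeta=\frac1{500\kappa^2}.$$
For an $(\epsilon,\xi)$-good partition,
$$\mathbb E\min_{j\le t}\|w_j-w^*\|^2\le\epsilon+16\kappa^{5/2}e^{-t/(16N)}\|w_0-w^*\|^2.$$
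If $\epsilon=0$, the same bound holds for $\mathbb E\|w_t-w^*\|^2$.

Thus $O(N\log(\kappa\|w_0-w^*\|^2/\epsilon))$ rounds produce an iterate of accuracy $O(\epsilon)$. As in [1], the hypothesis gives no control after the $\epsilon$-neighborhood is entered.

Step 3 can use any local solver. For $m$ possibly nonconvex $L$-smooth losses with a $\mu$-strongly convex average and a convex regularizer, Katyusha X [14] reduces the expected objective gap by a factor $\varepsilon$ with $O((m+m^{3/4}\sqrt\kappa)\log\frac1\varepsilon)$ gradients. One proximal gradient step from $w_t$ has gap at most $\frac L2\|w_t-\hat u_k\|^2$, so $\varepsilon=\zeta^2/\kappa$ suffices. An outer iteration then costs each worker $O((n/p+(n/p)^{3/4}\sqrt\kappa)\log2\kappa)$ gradients. The corresponding cost in [1] is $O(n/p+\kappa^2)$.

We next show that $N$ is optimal. Our model follows the ideas of [4] and [15].

**Definition 2.** In a *zero-respecting method*, worker $k$ maintains a set $S_k$ of coordinates, initially empty. It may form any vector $v$ supported on $S_k$. For such a vector it may compute $\nabla F_k(v)$, or
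$$\arg\min_w\{a_1F_k(w)+a_2R(w)+a_3\|w\|^2+v^Tw\},\qquad a_i\ge0,\quad a_1+a_3>0.$$
The support of the result is added to $S_k$. Any finite number of these operations is allowed between rounds. A round replaces each $S_k$ by $\bigcup_jS_j$.

Our hard instances have $f_i=F_k$ for all instances of worker $k$, so stochastic gradients are covered. Started at zero, pSCOPE, DANE, FISTA and both of our algorithms belong to this class.

**Theorem 2.** Let $\kappa\ge2$, $q\ge1/4$, $\lambda\ge0$ and $t\ge0$, and let $p$ be even. There is a problem in finite dimension with $R=\lambda\|\cdot\|_1$, $L/\mu=\kappa$, $w^*\neq0$ and a $(0,q\mu/2)$-good partition, such that every vector $w$ formed by a zero-respecting method using $t$ rounds satisfies
$$\|w-w^*\|^2\ge\tfrac12e^{-256(t+1)/N}\|w^*\|^2.$$
There is also such a problem with quadratic losses for which
$$\|w-w^*\|^2\ge\tfrac12e^{-6(t+1)/N_0}\|w^*\|^2,\qquad N_0=\min\{q^{1/4},\sqrt\kappa\}.$$

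Hence the optimal number of rounds for relative squared error $\varepsilon$ is $\Theta(N\log\frac1\varepsilon)$, once $\varepsilon$ is below both $1/\kappa$ and an absolute constant.

## 6 Handle Quadratic Losses

Suppose that $F_k$ is quadratic with Hessian $H_k$, and that $R$ is Lipschitz. This covers Lasso, group Lasso and least squares with elastic net, where the $L_2$ term is placed in $F_k$. Write $H=\frac1p\sum_kH_k$ and $B=\frac1p\sum_kH_k^{-1}$.

**Lemma 3.** If $\pi$ is $(\epsilon,\xi)$-good for some $\epsilon$, then $H\preceq sB^{-1}$ with $s=\min\{1+\sqrt q,\kappa\}$.

The matrix $B$ is the preconditioner of DANE [3]. When $R=0$, classical Chebyshev acceleration can exploit Lemma 3. With a nonsmooth $R$, however, a proximal step in the metric $B^{-1}$ is not a local computation. We instead give each worker its own variable and minimize
$$\Psi(\mathbf u)+\frac1p\sum_kR(u_k),\qquad\Psi(\mathbf u)=F(\bar u)+\frac1{2p}\sum_k(u_k-\bar u)^TH_k(u_k-\bar u).\tag{3}$$
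Its minimizer is exactly $(w^*,\dots,w^*)$, although no consensus constraint is imposed.

**Algorithm 2.** Let $c=\sqrt{1-1/s}$ and $r=(1+c)\sqrt s$. Start from $u_{k,0}=v_{k,0}=w_0$. At iteration $t$, worker $k$ computes
$$\begin{aligned}
g_k&=\nabla F(\bar v_t)+H_k(v_{k,t}-\bar v_t)-\tfrac1p\textstyle\sum_jH_j(v_{j,t}-\bar v_t),\\
u_{k,t+1}&=\arg\min_w\Big\{g_k^Tw+\tfrac1{2(1-c)}(w-v_{k,t})^TH_k(w-v_{k,t})+R(w)\Big\},\\
v_{k,t+1}&=u_{k,t+1}+\tfrac{r-1}{r+1}(u_{k,t+1}-u_{k,t}).
\end{aligned}$$
The averages take two rounds, and no matrix is transmitted. In this section the local problems are solved exactly.

**Theorem 3.** If $s\ge1$ and $H\preceq sB^{-1}$, then
$$P(\bar u_t)-P(w^*)\le2\Big(1-\frac1{2\sqrt s}\Big)^t\big(P(w_0)-P(w^*)\big).$$
For an $(\epsilon,\xi)$-good partition, relative objective error $\varepsilon$ therefore takes $O(\min\{1+q^{1/4},\sqrt\kappa\}\log\frac2\varepsilon)$ rounds.

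This rate matches the second part of Theorem 2. Since $q^{1/4}\le\sqrt{\delta/\mu}$, it is never worse in order than the similarity rate of [5, 6].

It can also be much better. Let $d=p+1$, and let $H_k$ be diagonal with entries $\mu$ in positions $k$ and $p+1$, and $p\mu$ elsewhere. Then $s=2$ is valid. In contrast, even the averaged similarity constant $\|\frac1p\sum_k(H-H_k)^2\|^{1/2}$ is of order $\sqrt p\,\mu$. Every single-worker preconditioner $H_k+\sigma I$, as used in [10], has relative condition number $\Omega(p)$.

## 7 Conclusion

The local-global gap of [1] and the condition number determine the worst-case round complexity of zero-respecting methods at high accuracy. For general losses, $\xi=\mu/2$ is a true threshold, at which the optimal cost is $\kappa^{1/3}$ rounds per digit. For Lasso, the cost grows only as the fourth root of $\xi/\mu$. Both algorithms need an upper bound on $\xi$ as an input.

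## A Effect of Data Partition

### A.1 Proof of Lemma 1

We have $\Gamma(\mathbf y)=P(w^*)+\frac1p\sum_k(F_k+R)^*(-y_k)$. The conjugate of a $\mu$-strongly convex function is convex and $1/\mu$-smooth. Hence so is $\Gamma$. Its gradient on $\mathcal Z$ is the projection of $-\hat{\mathbf u}$, which is $-\hat{\mathbf e}$.

Testing each minimum at $w^*$ gives $\Gamma\ge0$. At $\mathbf y^*$, every local problem has the same subdifferential at $w^*$ as $P$. Thus $w^*$ solves it, and $\Gamma(\mathbf y^*)=0$.

Smoothness gives the descent inequality. With $\Gamma\ge0$, that inequality implies $\|\hat{\mathbf e}\|\le\sqrt{2\Gamma(\mathbf y)/\mu}$. For $\mathbf h\in\mathcal Z$, it follows that
$$\Gamma(\mathbf y+\mathbf h)\le\Gamma(\mathbf y)+\|\hat{\mathbf e}\|\|\mathbf h\|+\frac{\|\mathbf h\|^2}{2\mu}\le\Big(\sqrt{\Gamma(\mathbf y)}+\frac{\|\mathbf h\|}{\sqrt{2\mu}}\Big)^2.\qquad\square$$

### A.2 Proof of Lemma 2

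The function $\tilde F_k=F_k-\frac\mu2\|\cdot\|^2$ is convex and $L$-smooth. Put $\hat g_k=\nabla\tilde F_k(\hat u_k)$. By [16, Theorem 2.1.5],
$$\tilde F_k(w^*)\ge\tilde F_k(\hat u_k)+\hat g_k^T(w^*-\hat u_k)+\frac1{2L}\|\hat g_k-\nabla\tilde F_k(w^*)\|^2.$$
The remaining part of the local objective is $R(w)+\frac\mu2\|w\|^2+y_k^Tw$. It is $\mu$-strongly convex and has the subgradient $-\hat g_k$ at $\hat u_k$. Add its strong convexity inequality and average over $k$, using $\bar y=0$:
$$\Gamma(\mathbf y)\ge\frac1p\sum_k\Big[\frac\mu2\|\hat u_k-w^*\|^2+\frac1{2L}\|\hat g_k-\nabla\tilde F_k(w^*)\|^2\Big].\tag{4}$$
The mean of $\|\hat u_k-w^*\|^2$ is $\|\hat w-w^*\|^2+\|\hat{\mathbf e}\|^2$. Also, $\hat{\mathbf v}-\mathbf y^*$ is the projection of $(\nabla\tilde F_k(w^*)-\hat g_k)_k$ onto $\mathcal Z$, and projection does not increase the norm. $\square$

## B Convergence of Accelerated Proximal SCOPE

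### B.1 Proof of Theorem 1

Write $Z(\mathbf z)=\frac{\theta^2}{2\mu}\|\mathbf z-\mathbf y^*\|^2$ and
$$\mathbf y'=\mathbf y-\theta(\mathbf z_t-\mathbf y^*)=(1-\theta-\alpha)\mathbf x_t+\alpha\mathbf G(w_t)+\theta\mathbf y^*.$$
Convexity of $\Gamma$ and goodness at $w_t$ give
$$\Gamma(\mathbf y')+Z(\mathbf z_t)\le\Phi_t.\tag{5}$$

*Exact local solutions.* Put
$$A=\Gamma(\mathbf y)-\tfrac\mu2\|\hat{\mathbf e}\|^2\ge0,\qquad Y=\tfrac1{2L}\|\hat{\mathbf v}-\mathbf y^*\|^2,\qquad\mathbf z'=\mathbf z_t+\tfrac\mu\theta\hat{\mathbf e}.$$
By convexity and by expanding a square,
$$\begin{aligned}
\Gamma(\mathbf y)&\le\Gamma(\mathbf y')-\theta\langle\hat{\mathbf e},\mathbf z_t-\mathbf y^*\rangle,\\
Z(\mathbf z')&=Z(\mathbf z_t)+\theta\langle\hat{\mathbf e},\mathbf z_t-\mathbf y^*\rangle+\tfrac\mu2\|\hat{\mathbf e}\|^2.
\end{aligned}$$
Together with (5), these give $A+Z(\mathbf z')\le\Phi_t$.

Let $\hat\Phi$ be the value of $\Phi_{t+1}$ when $\mathbf u=\hat{\mathbf u}$. We bound its three terms by Lemma 1, Lemma 2 and convexity of $Z$, respectively:
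$$\hat\Phi\le(1-\theta-\alpha)A+\alpha q(A-Y)+(1-\beta)Z(\mathbf z')+\beta\kappa\theta^2Y.$$
The coefficient of $Y$ is nonpositive. Hence $\hat\Phi\le\varrho(A+Z(\mathbf z'))\le\varrho\Phi_t$.

*Inexact local solutions.* Regard the next state as a function of $\mathbf u$. The maps to $\bar u$ and $\mathbf e$ are $1$-Lipschitz, and the map to $\mathbf v$ is $(L-\mu)$-Lipschitz. Thus $\theta\mathbf z_{t+1}$ is $L$-Lipschitz. Note also that $\alpha q\le\varrho\le1$.

With Lemma 1, it follows that the square root of each term of $\Phi_{t+1}$ is $\kappa\sqrt{\mu/2}$-Lipschitz in $\mathbf u$. Therefore
$$\sqrt{\Phi_{t+1}}\le\sqrt{\varrho\Phi_t}+\sqrt3\,\kappa\sqrt{\mu/2}\,\|\mathbf u-\hat{\mathbf u}\|.$$
Lemma 1 and (5) give $\sqrt{\Gamma(\mathbf y)}\le\sqrt{\Gamma(\mathbf y')}+\sqrt{Z(\mathbf z_t)}\le\sqrt{2\Phi_t}$. By step 3, the triangle inequality and (4),
$$\Big(\tfrac\mu2\mathbb E_t\|\mathbf u-\hat{\mathbf u}\|^2\Big)^{1/2}\le\zeta\Big(\sqrt{\tfrac\mu2}\|w_t-w^*\|+\sqrt{\Gamma(\mathbf y)}\Big)\le(1+\sqrt2)\zeta\sqrt{\frac{\Phi_t}{\alpha q}}.$$
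Minkowski's inequality and $\sqrt3(1+\sqrt2)<5$ finish the proof. $\square$

### B.2 Proof of Corollary 1

Since $1\le N\le\sqrt\kappa$, we have $\omega\ge\kappa^{-1/2}$ and $\theta\le1/4$. Also $\alpha\le1/2$ and $\beta\kappa\theta^2=\omega/16\le\alpha q$. There are two cases.

- If $N<\kappa^{1/3}$, then $q<1$, $N=1/(1-q)$ and $\omega=1$. So $\alpha(1-q)\ge1/(8N)$.
- If $N\ge\kappa^{1/3}$, then $\omega=\kappa/N^3$ and $\theta=1/(4N)$. Since $1-1/q\le N^2/\kappa$, we get $\alpha(q-1)\le1/(8N)$.

In both cases $\varrho\le1-1/(8N)$. Moreover,
$$\frac{5\kappa\zeta}{\sqrt{\alpha q}}\le\frac{\sqrt8}{100\kappa^{3/4}}\le\frac1{32N}.$$
The factor in Theorem 1 is thus at most $(1-\frac1{32N})^2\le e^{-1/(16N)}$.

Let $I_t$ be the indicator that $\|w_j-w^*\|^2\ge\epsilon$ for all $j<t$. It is nonincreasing in $t$, and $I_{t+1}$ is determined before iteration $t$. Hence $\mathbb E[I_t\Phi_t]\le e^{-t/(16N)}\Phi_0$.

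The map $\mathbf G$ is $L$-Lipschitz, being the projection of $(-\nabla F_k)_k$. Lemma 1 then gives $\Phi_0\le2\kappa^2\cdot\frac\mu2\|w_0-w^*\|^2$. On the other hand, $\Phi_t\ge\frac\omega8\cdot\frac\mu2\|w_t-w^*\|^2$. These bounds give the second term of the corollary.

When $I_t=0$, an earlier iterate has squared error below $\epsilon$. When $\epsilon=0$, we always have $I_t=1$. $\square$

### B.3 Proof of Theorem 2

Both instances are chains whose links alternate between workers, as in [4, 16]. The usual quadratic chain gives only $N_0$. To get $N$, we build links whose gradient corrections weaken according to the error in the entire remaining chain.

In this proof, subscripts of $w$ denote coordinates, and $w_0=w_0^*=\Lambda>0$ is a constant. Worker $k$ *owns* link $j$ if $j\equiv k\pmod2$. Let $V_m$ be the span of the first $m$ coordinate vectors. Both instances will satisfy
$$\nabla F_k(V_m)\subseteq V_m\quad\text{whenever }m\equiv k\pmod2.\tag{6}$$

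Under (6), take a local problem from Definition 2 with $v\in V_m$. Its minimizer over $V_m$ also satisfies the optimality conditions in the other coordinates, because $0\in\partial|\cdot|(0)$. So worker $k$ cannot leave $V_m$ without communication. By induction, all vectors formed with $t$ rounds lie in $V_{t+1}$. Their squared error is at least $\sum_{j>t+1}(w_j^*)^2$.

**Step 1: the quadratic instance.** Let $K=\min\{\sqrt q/2,(\kappa-1)/4\}$, and let $\rho\in(0,1)$ solve $\rho=K(1-\rho)^2$. Put
$$F_k(w)=\tfrac12\|w\|^2+K\sum_{j\text{ owned}}Q_j(w),$$
where $Q_j=(w_{j-1}-w_j)^2$ for $1\le j\le d$, and $Q_{d+1}=(1-\rho)w_d^2$.

The links of one worker involve disjoint coordinates. Hence (6) holds, $I\preceq H_k\preceq(1+4K)I\preceq\kappa I$, and $\|H-H_k\|\le2K$. With $\mu=1$, Lemma 1 gives
$$l_\pi(a)\le2K^2\|a-w^*\|^2\le\tfrac q2\|a-w^*\|^2.$$

The minimizer of $F$ is $(\Lambda\rho^j)_j$, and $w^*$ lies within $\lambda\sqrt d$ of it. Taking $d$ and then $\Lambda$ large, the squared error is at least $\frac12\rho^{2(t+1)}\|w^*\|^2$.

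Now $\log(1/\rho)\le\rho^{-1/2}-\rho^{1/2}=K^{-1/2}$. Since $K\ge N_0^2/8$, the second claim follows. Since $K\ge1/4$, we also have $\rho^2\ge e^{-4}$, which proves the first claim when $N<64$.

**Step 2: the instance for $N\ge64$.** Reset the parameters as
$$J=N/32,\qquad\rho=1-1/J,\qquad K=\kappa/10,\qquad\nu=J^2/K\le1/100.$$
Define $w_j^*=\Lambda\rho^j$, with $\Lambda$ so large that $\lambda\le\nu w_d^*$. Step 3 shows that this point is the optimum.

Let $U$ be the upper triangular $d\times d$ matrix with $U_{ji}=\rho^{i-j}$ for $i\ge j$. Its row sums, column sums and spectral norm are at most $J$. For $1\le j\le d$, let $s_j(w)=\rho w_{j-1}-w_j$, so that $s_j(w^*)=0$. Comparing coefficients shows that
$$\sum_j(Uh)_j\,s_j(w)=-h^T(w-w^*)\qquad\text{for all }h\in\mathbb R^d.\tag{7}$$

Set $c=U(w^*+\lambda\mathbf 1)$, $b_j=2c_j/K$ and $\hat c_j=(1-2\nu)c_j$. Define the smoothed hinge
$$\psi_j(x)=\int_0^x\min\{1,u_+/b_j\}\,du.$$
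It is nonnegative and $1$-Lipschitz, and it satisfies
$$\psi_j(x)\ge x-b_j/2,\qquad\psi_j(x+b_j)-\psi_j(-x)=x+b_j/2.\tag{8}$$
Define the following functions of $w$:
$$\begin{aligned}
\tau_j&=\rho\sum_{i=j}^dU_{ji}\psi_j(w_{i-1}),\qquad\chi_j=(1-\tau_j/\hat c_j)_+\in[0,1],\\
\varphi_j&=s_j+b_j-b_j\chi_j^2,\qquad E_j=c_j\big[\psi_j(\varphi_j)-\psi_j(-s_j)\big],\\
C_j&=\tfrac K2(w_j-\rho w_{j-1})_+^2+\tfrac K2(-w_j-\rho w_{j-1})_+^2.
\end{aligned}$$
The local losses and their average are
$$F_k=\tfrac12\|w\|^2+\sum_jC_j+2\sum_{j\text{ owned}}E_j,\qquad F=\tfrac12\|w\|^2+\sum_j(C_j+E_j).$$

**Step 3: basic estimates and the optimum.** Define the nonnegative vectors $h(w)$ and $\sigma(w)$ by
$$h_i(w)=\frac{\rho\,(w_{i-1}^*-w_{i-1})_+}{1-2\nu},\qquad\sigma(w)=Uh(w).$$
They satisfy
$$\|h(w)\|\le\frac{\rho\|w-w^*\|}{1-2\nu},\qquad\frac{\|\sigma(w)\|^2}K\le\nu\|h(w)\|^2.\tag{9}$$

By (8), $\rho\psi_j(w_{i-1})\ge w_i^*-(1-2\nu)h_i-b_j/2$. We also have $(Uw^*)_j\ge(1-\nu)c_j$ and $Jb_j/2\le\nu c_j$. Summing over $i$ with weights $U_{ji}$ gives $\tau_j\ge(1-2\nu)(c_j-\sigma_j)$. Thus
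$$c_j\chi_j\le\sigma_j.\tag{10}$$
In particular, $\chi_j(w^*)=0$. From (8), (10) and the Lipschitz property of $\psi_j$,
$$E_j(w)-E_j(w^*)\ge c_js_j(w)-c_jb_j\chi_j(w)^2\ge c_js_j(w)-2\sigma_j(w)^2/K.\tag{11}$$

Differentiation, with $\psi_j'(x+b_j)+\psi_j'(-x)=1$, gives
$$\nabla E_j=(c_j-m_j)\nabla s_j+r_j,$$
where
$$m_j=c_j\big[\psi_j'(s_j+b_j)-\psi_j'(\varphi_j)\big],\qquad r_j=\frac{4c_j\chi_j\,\psi_j'(\varphi_j)}{(1-2\nu)K}\nabla\tau_j.$$
The function $\psi_j'$ is nondecreasing and $1/b_j$-Lipschitz. Entry $i-1$ of $\nabla\tau_j$ lies in $[0,U_{ji}]$, and its last entry is zero. So (10) implies, for any choice of signs,
$$0\le m_j\le c_j\chi_j^2\le\sigma_j,\qquad\Big\|\sum_j\pm r_j\Big\|\le\frac{4\|U^T\sigma\|}{(1-2\nu)K}\le5\nu\|h\|.\tag{12}$$

At $w^*$, all of $m_j$, $r_j$, $C_j$ and $\nabla C_j$ vanish. By (7),
$$\nabla F(w^*)=w^*+\sum_jc_j\nabla s_j=-\lambda\mathbf 1.$$
All coordinates of $w^*$ are positive, so $w^*$ is stationary for $P$. It is the optimum by the strong convexity proved next.

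**Step 4: strong convexity and smoothness.** On any line, $F_k$ is continuously differentiable and piecewise polynomial, with finitely many pieces. It suffices to bound its second derivative on each piece. In this step, dots denote derivatives in a unit direction. The bounds on $U$, $\psi_j'$ and $\psi_j''$ give
$$\sum_j\dot s_j^2\le4,\qquad\sum_j\dot\tau_j^2\le J^2,\qquad\ddot\tau_j\ge0,\qquad\sum_jb_j\ddot\tau_j\le J.$$

We have $\frac K2x_+^2-2c_j\psi_j(x)=\frac K2(x-b_j)_+^2$. Therefore the second derivative of
$$\sum_jC_j-2\sum_{j\text{ owned}}c_j\psi_j(-s_j)$$
lies in $[0,4K]$.

Each remaining term $2c_j\psi_j(\varphi_j)$ has second derivative $2c_j\psi_j''(\varphi_j)\dot\varphi_j^2+2c_j\psi_j'(\varphi_j)\ddot\varphi_j$, where
$$\dot\varphi_j=\dot s_j+\frac{2b_j\chi_j}{\hat c_j}\dot\tau_j,\qquad\ddot\varphi_j=\frac{2b_j\chi_j}{\hat c_j}\ddot\tau_j-\frac{2b_j}{\hat c_j^2}\dot\tau_j^2\,\mathbf 1_{\{\chi_j>0\}}.$$
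Here $0\le2c_j\psi_j''\le K$ and $2b_j/\hat c_j\le5/K$. It follows that
$$\ddot F_k\ge1-\frac{8\nu}{(1-2\nu)^2}\ge1-9\nu,$$
$$\ddot F_k\le1+4K+K\Big(2+\frac{5J}K\Big)^2+\frac{4J}{1-2\nu}\le9K.$$
We may thus take $\mu=1-9\nu$ and $L=\kappa\mu\ge9.1K$.

**Step 5: the partition is good.** Fix $a$ and $k$. Put $\varepsilon_j=-1$ for owned links and $\varepsilon_j=1$ otherwise. Then $G_k(a)=\sum_j\varepsilon_j\nabla E_j(a)$. Below, $h,\sigma,m_j$ and $r=\sum_j\varepsilon_jr_j$ are evaluated at $a$ unless another argument is shown.

Let $x=w-w^*$. By (9), (11) and $R(w)-R(w^*)\ge\lambda\mathbf 1^Tx$,
$$\begin{aligned}
P_k(w;a)-P_k(w^*;a)\ge{}&\tfrac12\|x\|^2-4\nu\|h(w)\|^2+(w^*+\lambda\mathbf 1+r)^Tx\\
&+\sum_j\big[C_j(w)+(c_j-\varepsilon_jm_j)s_j(w)\big].
\end{aligned}$$
By (7), $\sum_jc_js_j(w)$ cancels $(w^*+\lambda\mathbf 1)^Tx$. By (9), the first two terms sum to at least $\frac\mu2\|x\|^2$.

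Put $t_j=\sigma_j-\varepsilon_jm_j$, which lies in $[0,2\sigma_j]$ by (12). Then
$$C_j(w)\ge\tfrac K2(-s_j(w))_+^2\ge-t_js_j(w)-\frac{t_j^2}{2K}.$$
Using (7) and (9) again,
$$\sum_j\big[C_j(w)-\varepsilon_jm_js_j(w)\big]\ge-\sum_j\sigma_js_j(w)-\frac{2\|\sigma\|^2}K\ge h^Tx-2\nu\|h\|^2.$$
We conclude that
$$\begin{aligned}
P_k(w;a)-P_k(w^*;a)&\ge\tfrac\mu2\|x\|^2+(h+r)^Tx-2\nu\|h\|^2\\
&\ge-\Big(\frac{(1+5\nu)^2}{2\mu}+2\nu\Big)\|h\|^2.
\end{aligned}$$

Averaging over $k$ and applying (9) gives $l_\pi(a)\le\frac\mu2\rho^2W(\nu)\|a-w^*\|^2$, where
$$W(\nu)=\frac1{(1-2\nu)^2}\Big[\frac{(1+5\nu)^2}{(1-9\nu)^2}+\frac{4\nu}{1-9\nu}\Big].$$
The power series of $W$ has nonnegative coefficients, so $W$ is convex on $[0,0.01]$. Since $W(0)=1$ and $W(0.01)<1.44$, we have $W(\nu)\le1+50\nu$. It remains to check that $\rho^2(1+50\nu)\le q$, where $50\nu=500J^2/\kappa$.

- If $N\le\kappa^{1/3}$, then $50\nu\le1/J$. Hence $\rho^2(1+50\nu)\le1-1/J\le q$. For $q<1$, the last inequality uses $J\le N\le1/(1-q)$.
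- If $N>\kappa^{1/3}$, then $q>1$ and $N^2\le\kappa(q-1)$. Hence $50\nu\le q-1$.

So the partition is $(0,q\mu/2)$-good.

**Step 6: property (6).** Let $m\equiv k\pmod2$, $w\in V_m$ and $i>m$. We check that every term of $\partial_iF_k(w)$ vanishes.

- The functions $\frac12\|w\|^2$ and $C_i$ are even in $w_i$, and $w_i=0$.
- If $i<d$, the gradient of $C_{i+1}$ vanishes because $w_i=w_{i+1}=0$.
- For every $j$, we have $\partial_i\tau_j=0$ because $\psi_j'(0)=0$. Hence $E_j$ can contribute only through $s_j$, with $j\in\{i,i+1\}$.
- If such a $j$ is owned, then $j\ge m+2$. So $s_j=\tau_j=0$, $\chi_j=1$ and $\varphi_j=0$, which gives $\nabla E_j(w)=0$.

This proves (6). For large $d$, the squared error after $t$ rounds is therefore at least $\frac12\rho^{2(t+1)}\|w^*\|^2$. Finally, $J\ge2$ gives $\rho^2\ge e^{-4/J}=e^{-128/N}$. $\square$

## C Handle Quadratic Losses

### C.1 Proof of Lemma 3

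Let $\Delta_k=H-H_k$ and fix $v\ne0$. Take $a=w^*+\tau v$, and test the $k$th local problem at $w=w^*-\tau H_k^{-1}\Delta_kv$. Since $R$ is Lipschitz,
$$P_k(w^*;a)-P_k(w;a)\ge\frac{\tau^2}2v^T\Delta_kH_k^{-1}\Delta_kv-O(\tau)\qquad(\tau\to\infty).$$
The mean of $\Delta_kH_k^{-1}\Delta_k$ is $HBH-H$. Goodness applies for all large $\tau$, so $HBH-H\preceq q\mu I$.

Let $\sigma$ be the largest eigenvalue of $BH$, with unit eigenvector $v$. Then $H\preceq\sigma B^{-1}$, and we may assume $\sigma>1$. Since $B^{-1}\succeq\mu I$,
$$L\ge v^THv=\sigma v^TB^{-1}v\ge\sigma\mu,$$
$$q\mu\ge v^T(HBH-H)v=(\sigma-1)v^THv.$$
Hence $\sigma\le\kappa$ and $\sigma(\sigma-1)\le q$. The latter gives $\sigma\le1+\sqrt q$. $\square$

### C.2 Proof of Theorem 3

Let $\tilde P$ be the objective in (3). Convexity of $R$ gives $\tilde P(\mathbf u)\ge P(\bar u)$, with equality when all $u_k$ agree. So $\tilde P$ has minimum value $P(w^*)$, attained at $\mathbf u^*=(w^*,\dots,w^*)$.

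We work in the norm $\|\mathbf x\|_{\mathcal H}^2=\frac1p\sum_kx_k^TH_kx_k$. Write $e_k=x_k-\bar x$. The second derivative of $\Psi$ in the direction $\mathbf x$ is $Q=\bar x^TH\bar x+\|\mathbf e\|_{\mathcal H}^2$. Moreover,
$$\|\mathbf x\|_{\mathcal H}^2=Q+2X,\qquad X=\frac1p\sum_ke_k^TH_k\bar x=\frac1p\sum_ke_k^T(H_k-B^{-1})\bar x,$$
where the last equality uses $\bar e=0$.

The mean of $(H_k-B^{-1})H_k^{-1}(H_k-B^{-1})$ is $H-B^{-1}\preceq c^2H$. By the Cauchy–Schwarz inequality,
$$|X|\le c\|\mathbf e\|_{\mathcal H}\sqrt{\bar x^TH\bar x}\le cQ/2.$$
Thus, in this norm, $\Psi$ is $\frac1{1+c}$-strongly convex and $\frac1{1-c}$-smooth. The ratio of these constants is $\frac{1+c}{1-c}=r^2$, and $r\le2\sqrt s$.

In the corresponding inner product, the gradient of $\Psi$ at $\mathbf v_t$ is $(H_k^{-1}g_k)_k$. Algorithm 2 is therefore FISTA with constant momentum, applied to $\tilde P$. By [2, Theorem 10.42], when the smooth part is $\sigma$-strongly convex with condition number $r^2$, this method satisfies
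$$\tilde P(\mathbf u_t)-\tilde P(\mathbf u^*)\le(1-1/r)^t\Big(\tilde P(\mathbf u_0)-\tilde P(\mathbf u^*)+\frac\sigma2\|\mathbf u_0-\mathbf u^*\|_{\mathcal H}^2\Big).$$
By strong convexity, the last factor is at most $2(P(w_0)-P(w^*))$. Since $P(\bar u_t)\le\tilde P(\mathbf u_t)$, the stated bound follows. Lemma 3 gives the number of rounds. $\square$
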